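# Sparse Averaging with Preconditioned Optimizers: A Sharp Consensus Threshold and a Lower Bound for Sparse Merge Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse averaging keeps data-parallel replicas together by merging a fraction $p$ of their weights per step. AsyncMesh proves consensus for SGD with a learning rate proportional to $p$, leaves the tightness of this condition open, and trains with an adaptive optimizer. We study convex $L$-smooth losses with a constant learning rate $\eta$ and a shared, time-varying preconditioner within $\varepsilon<1$ of the identity. For $\eta L<2/(1+\varepsilon)$, every exact local step descends and dense averaging is stable, but random sparse averaging has the sharp worst-case threshold
$$\eta L=\frac{2p}{p+(1-p)\varepsilon^2}.$$
Below it, the consensus error contracts to a noise floor. Above it, the error can grow exponentially in mean square on a strongly convex quadratic. For $\eta L\le1$, *no protocol that overwrites a common subset of coordinates* can lower the required $p$ by more than a factor $1+\varepsilon^2$, whatever its subset rule or delay correction. The order $p\asymp\varepsilon^2\eta L$ remains necessary for diagonal preconditioners. Finally, for any prescribed factor, we construct a stochastic convex quadratic on which Adam, with small $\eta$ and $p$ of this order, amplifies an initial disagreement by that factor while SGD contracts it.

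## 1 Introduction

Training over slow links requires replicas to exchange little data. Sparse averaging [2, 3] does this by averaging a small subset of the weights after each local step. AsyncMesh [1] makes the exchange asynchronous and corrects its staleness with an exponential moving average (EMA). Its consensus proof for sparse averaging requires $\eta<p/(2(1-p)L)$, and its authors ask whether this dependence on $p$ is tight. Their experiments ignore the restriction and use NAdamW, whereas the proof concerns SGD.

We show that the optimizer decides the question for convex losses. With SGD, the restriction can be dropped entirely. With a preconditioner that fluctuates by any fixed amount, it returns for small $p$, even on quadratics.

The reason is that averaging *part* of a weight vector can increase the loss. It converts disagreement along flat directions into disagreement along sharp ones. SGD removes the sharp component and leaves the flat one alone. A preconditioned step also moves along the flat directions, and can restore more disagreement than the averaging removed.

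For convex smooth losses and constant learning rates, the contributions are:

- **A sharp threshold** for random sparse averaging under worst-case shared preconditioners (Theorem 1).
- **A lower bound for all sparse merge rules** when $\eta L\le1$. It covers Top-K selection and every delay correction, and matches random sparse averaging within a factor $1+\varepsilon^2$, with equality at $\eta L=1$ (Theorem 2).
- **Examples with coordinate-wise optimizers**: a lower bound of the same order for diagonal preconditioners, and a finite-horizon instability of Adam itself (Theorems 3 and 4).

## 2 Preliminaries

### 2.1 Problem Setup

As in the analysis of [1], we isolate the data-parallel axis. There are $m\ge2$ replicas and one convex $L$-smooth loss $f:\mathbb R^d\to\mathbb R$. The local step is
$$\hat w_i^{t+1}=w_i^t-\eta P_t\,g_i^t,\qquad P_t=P_t^\top,\quad \|P_t-I\|\le\varepsilon<1. \tag{1}$$
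Given the past, $g_i^t$ has mean $\nabla f(w_i^t)$ and variance at most $\sigma^2$. The preconditioner may depend on the past, including the current weights, but not on the current minibatches. It is *shared* unless we call it *private*, in which case each replica has its own. SGD is the case $\varepsilon=0$.

We write $h=\eta L$ and $q=1-p$, and denote the average model by $\bar w^t$. The consensus error is $\|\Delta^t\|^2=\sum_i\|w_i^t-\bar w^t\|^2$.

### 2.2 Sparse Merge Rules

**Sparse averaging** replaces the coordinates in a subset $S^t$ by their averages across replicas. In *random* sparse averaging, $S^t$ is independent of the past and of the minibatches, and contains each coordinate with probability $p\in(0,1)$. Both independent coin flips and uniform subsets of size $pd$ qualify.

**AsyncMesh** receives the average $\tau$ steps late. For $j\in S^{t-\tau}$ it sets
$$u_{ij}\leftarrow(1-\lambda_t)u_{ij}+\lambda_t(\hat w_{ij}^t-\hat w_{ij}^{t-\tau}),\qquad w_{ij}^t=\tfrac1m\textstyle\sum_k\hat w_{kj}^{t-\tau}+u_{ij}. \tag{2}$$

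**A $p$-sparse protocol**, for integer $pd\ge1$, is any rule that picks at most $pd$ coordinates after each local step, the same for all replicas, and writes arbitrary values into them. It may be randomized, may know $f$, and may read all weights of all replicas without delay.

### 2.3 Dense Averaging

Take exact gradients and $h<2/(1+\varepsilon)$. Smoothness and $P_t^2\preceq(1+\varepsilon)P_t$ give
$$f(\hat w_i^{t+1})\le f(w_i^t)-\eta(1-\varepsilon)\Big(1-\tfrac{h(1+\varepsilon)}2\Big)\|\nabla f(w_i^t)\|^2. \tag{3}$$
By convexity, replacing replicas with convex combinations of *whole* replicas cannot increase $\max_i f(w_i)$. For strongly convex $f$, all replicas then converge linearly, however rarely they communicate.

This covers no averaging, periodic averaging and gossip. It also covers the rule $w_i\leftarrow q\hat w_i+\frac pm\sum_k\hat w_k$, which is the *expectation* of random sparse averaging.

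## 3 Our Results: Limits of Sparse Averaging

### 3.1 The Threshold for Random Subsets

**Theorem 1 (Sharp threshold).** *Let $0<h<2/(1+\varepsilon)$ and $h_*=2p/(p+q\varepsilon^2)$.*

*(a) Random sparse averaging satisfies*
$$\mathbb E\|\Delta^{t+1}\|^2\le\theta\,\mathbb E\|\Delta^t\|^2+q(1+\varepsilon)^2\eta^2m\sigma^2,\qquad \theta=q\Big(1+\frac{\varepsilon^2h}{2-h}\Big),$$
*and $\theta<1$ exactly when $h<h_*$.*

*(b) If $h>h_*$, there are $c>0$ and $\Lambda>1$ such that the following holds for all large even $d$. For some strongly convex quadratic, initialization and preconditioner rule, with exact gradients and independent coin flips,*
$$\Pr\big[\|\Delta^t\|\ge c\Lambda^t\|\Delta^0\|>0\ \text{ for all }t\le T\big]\ge(1-3e^{-cd})^T\quad\text{for every }T.$$
*In particular, $\mathbb E\|\Delta^t\|^2$ grows exponentially once $d$ is large.*

*Proof outline.* Part (a) follows from cocoercivity. For (b), the masks keep supplying a gradient in the sharp directions, and the preconditioner tilts it toward the flat one. See Appendix A.2.

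Sparsity therefore costs nothing in the admissible learning rate when $p\ge\varepsilon/(1+\varepsilon)$. For smaller $p$, the condition of [1] cannot be relaxed by more than a factor $4/\varepsilon^2$ for this class of optimizers. This does not contradict [1], which treats SGD with diminishing steps.

In (b), the replicas and their losses diverge while their average stays at the minimizer. With two replicas and private preconditioners, the average can diverge too (Appendix A.2). Private preconditioners change the sufficient condition only by constants:

**Proposition 1 (Private preconditioners).** *Let $f\ge f^*$, $\varepsilon\le\frac12$, $h\le\frac23$ and $p\ge40\varepsilon^2h$. Under random sparse averaging with private preconditioners, $V_t=\sum_i(f(w_i^t)-f^*)+L\|\Delta^t\|^2$ satisfies*
$$\mathbb EV_{t+1}\le\mathbb E\Big[V_t-\tfrac{pL}4\|\Delta^t\|^2-\tfrac\eta8\textstyle\sum_i\|\nabla f(w_i^t)\|^2\Big]+4L\eta^2m\sigma^2 .$$

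### 3.2 A Lower Bound for Every Sparse Protocol

One might hope to beat the threshold with a better subset rule or a better delay correction. There is almost no room to do so.

**Theorem 2 (Sparse writes cannot ensure consensus).** *Let $0<h\le1$ and*
$$p<\frac{\varepsilon^2h}{(2-h)(1+\varepsilon^2)}. \tag{4}$$
*Take $f(w)=\frac L2\sum_j\big(w_j-\frac1d\sum_kw_k\big)^2$, exact gradients, and $w_1^0-w_2^0=\mathbf 1$. There is one preconditioner rule such that, in every run of every $p$-sparse protocol, $w_1^t-w_2^t$ either is unbounded or converges to $\ell\mathbf 1$ with $\ell\ge1$.*

*For AsyncMesh with independent uniform subsets of size $pd$, any delay, and any deterministic $\lambda_t\in(0,1]$ with $\sum_t\lambda_t=\infty$, it is almost surely unbounded.*

*Proof outline.* A sparse write leaves a geometrically decaying residual. We bound the accumulated mean of these residuals by their accumulated standard deviation. The first is what the protocol gains, and the second is what the preconditioner exploits. See Appendix A.4.

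By Theorem 1(a), random sparse averaging succeeds whenever $p>\varepsilon^2h/(2-h+\varepsilon^2h)$. This value exceeds the bound in (4) by a factor of at most $1+\varepsilon^2$, and **the two coincide at $h=1$**.

The obstruction is not the volume of traffic. On the same instance, a single full average produces consensus forever.

### 3.3 Diagonal Preconditioners

The rules above use non-diagonal matrices. Varying the per-coordinate learning rates is enough to force the same order.

**Theorem 3 (Diagonal lower bound).** *There is an absolute constant $c>0$ such that, for all large $d$, some orthogonal projection $\Pi$ has the following property. Let $f(w)=\frac L2\|\Pi w\|^2$, $0<h\le1$ and $0<\varepsilon<1$. Use exact gradients, write $x^t=w_1^t-w_2^t$, and take $x^0=\mathbf 1$ and*
$$P_t=\operatorname{diag}\big(1-\varepsilon\operatorname{sign}(\Pi x^t)\big).$$
*Suppose at most $c\varepsilon^2d$ distinct coordinates are written in any $\lceil1/h\rceil$ consecutive steps. This holds for every $p$-sparse protocol with $p\le c\varepsilon^2h/2$.*

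*(a) Either $\|x^t\|\to\infty$, or $x^t$ converges to a vector whose coordinates have mean at least $1$.*

*(b) Under sparse averaging, the coordinates of $x^T$ have mean at least $\frac13(1+c\varepsilon)^n$ whenever the first $T$ steps contain $n\ge0$ disjoint intervals in each of which every coordinate is selected.*

*Proof outline.* We choose $\Pi$ so that every sparse write creates a gradient, and every gradient is spread over many coordinates. Each of those coordinates then pushes the disagreement the same way. See Appendix A.5.

## 4 Related Work

**Sparse averaging.** The method goes back to [2, 3], and Lee et al. [4] analyze predetermined subsets. The closest results are the guarantees of AsyncMesh [1] and LOSCAR-SGD [5]. The latter treats delayed sparse averaging for nonconvex losses under a bounded second moment of the gradients. The analyses in [1, 4, 5] give sufficient conditions for SGD, and we know of no earlier matching threshold with preconditioning. Our protocol class includes the correction used in Agora [6]. The window condition of Theorem 3 also applies to sufficiently small, well-spaced fragment updates in the style of [7].

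**Adaptive local optimizers.** Guarantees with local Adam [8] or bounded preconditioners [9] use whole-model averaging. Chen et al. [10] show that decentralized Adam can fail when the local losses differ. In our examples, the loss and the gradient oracle are the same on all replicas.

**Lower bounds and tools.** Tyurin [11] bounds the time complexity of homogeneous optimization with random sparsifiers. Our bounds instead concern the stability of a fixed local optimizer under sparse writes. Equation (1) is a form of the relative-error model [12]. Lemma 2 is a routine variant of Kashin's subspace theorem [13] and the restricted isometry property [14]. The proof of Theorem 4 uses the ODE method [15] and the known view of noise-dominated Adam as preconditioned SGD [16].

## 5 Examples

### 5.1 A Fixed Preconditioner in Two Dimensions

The mechanism is visible in a small example, which lies outside the learning-rate range of Theorem 1. Take $f(a,b)=\frac12(a-b)^2$ and $\eta P=\begin{pmatrix}5&7\\7&10\end{pmatrix}\succ0$. A local step maps $(a,b)$ to $(3a-2b)(1,1)$, so it *minimizes $f$ exactly*.

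Suppose two replicas differ by $(z,z)$. Averaging one coordinate and taking a local step turns this into $(3z,3z)$ or $(-2z,-2z)$. The disagreement at least doubles, whichever coordinate is chosen.

### 5.2 Adam

The preconditioner need not be supplied by an adversary. Adam [17] can generate it from the gradient noise.

**Theorem 4 (Adam amplifies disagreement).** *Fix $\beta_1,\beta_2,\varepsilon\in(0,1)$ and $Q>1$. There are a convex $1$-smooth quadratic, two distinct starting points, and an unbiased gradient oracle whose noise coordinates have magnitude in $[\frac1{1+\varepsilon},\frac1{1-\varepsilon}]$, with the following property.*

*Run two replicas of bias-corrected Adam on independent samples from this oracle, without weight decay or stabilizing constant. Use sparse averaging with independent coin flips and $p=c_1\varepsilon^2\eta$, where $c_1>0$ depends only on $\beta_1,\beta_2$. For every small enough $\eta$, there is $T=O(1/\eta)$ with*
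$$\Pr\big[\|\Delta^T\|\ge Q\|\Delta^0\|\big]\ge0.9 .$$

The proof is in Appendix A.6. With SGD on the same instance, Theorem 1(a) gives $\mathbb E\|\Delta^t\|^2\le q^t\|\Delta^0\|^2+O(\eta)$.

**Practical implications.** Masks commute with diagonal rescaling, so $\varepsilon$ may be read as the departure from any *fixed diagonal* preconditioner, with $L$ measured in the rescaled coordinates. At $p=5\%$, fluctuations up to $\varepsilon=1/19$ impose no extra restriction. At $\varepsilon=\frac12$, the worst-case limit on $\eta L$ falls from $4/3$ to about $0.35$. We ran no experiments and do not claim that language models attain these worst cases.

## 6 Conclusion

On convex losses, the subset size needed for consensus is set by the variation of the optimizer. For $\eta L\le1$ and worst-case shared preconditioners, random sparse averaging is within a factor $1+\varepsilon^2$ of every sparse merge rule. Improving on it further requires a steadier optimizer or dense updates to the weights. Dense updates computed from compressed messages are not covered by our lower bounds.

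## References

[1] T. Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

[2] M. Beton et al. Improving the efficiency of distributed training using sparse parameter averaging. ICLR workshop, 2025.

[3] L. Fournier et al. WASH: Train your ensemble with communication-efficient weight shuffling, then average. 2024.

[4] S. Lee, A. K. Sahu, C. He, S. Avestimehr. Partial model averaging in federated learning. arXiv:2201.03789, 2022.

[5] Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik. LOSCAR-SGD. arXiv:2605.20866, 2026.

[6] G. Avraham et al. Agora: Collective and permissionless internet-scale pretraining of large language models. arXiv:2607.13332, 2026.

[7] A. Douillard et al. Streaming DiLoCo with overlapping communication. 2025.

[8] Z. Cheng, M. Glasgow. Convergence of distributed adaptive optimization with local updates. ICLR, 2025.

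[9] J. Liu. FedMIX-P. arXiv:2610.01515, 2026.

[10] X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. ACML, 2022.

[11] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

[12] E. de Klerk, F. Glineur, A. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. SIAM J. Optim., 2020.

[13] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

[14] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[15] H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[16] S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.

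[17] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[18] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## Appendix A: Proofs

### A.1 Setup and Notation

For $x\in\mathbb R^d$, define the mean, root mean square and standard deviation of its coordinates:
$$M(x)=\tfrac1d\textstyle\sum_jx_j,\qquad N(x)=\|x\|/\sqrt d,\qquad Y(x)=N(x-M(x)\mathbf 1).$$
Thus $N^2=M^2+Y^2$. Absolute values and products of vectors are taken coordinate-wise.

For a quadratic with Hessian $H$ and exact gradients, the difference $x=w_1-w_2$ follows $\hat x=x-\eta P_tHx$. Sparse averaging then sets the selected coordinates of $\hat x$ to zero.

Any vector can be mapped to any other of the same length by a symmetric orthogonal matrix. Taking $P_t-I$ to be a multiple of such a matrix, we can realize
$$\hat x=x-\eta Hx+e\qquad\text{for any }e\text{ with }N(e)\le\varepsilon\eta N(Hx). \tag{5}$$

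### A.2 The Threshold Is Sharp (Theorem 1)

**Part (a).** Stack the vectors $w_i-\bar w$ into $\Delta$, and the vectors $\nabla f(w_i)-\frac1m\sum_k\nabla f(w_k)$ into $D$. Cocoercivity gives
$$\langle\Delta,D\rangle=\frac1{2m}\sum_{i,k}\langle w_i-w_k,\nabla f(w_i)-\nabla f(w_k)\rangle\ge\frac{\|D\|^2}L .$$
Hence
$$\|\Delta-\eta D\|^2+\tfrac{2-h}h\,\eta^2\|D\|^2\le\|\Delta\|^2. \tag{6}$$
By Cauchy–Schwarz, with $P_t$ acting on each block,
$$\|\Delta-\eta P_tD\|^2\le\big(\|\Delta-\eta D\|+\varepsilon\eta\|D\|\big)^2\le\Big(1+\frac{\varepsilon^2h}{2-h}\Big)\|\Delta\|^2 .$$
The gradient noise adds at most $(1+\varepsilon)^2\eta^2m\sigma^2$ in expectation. The mask then multiplies the expected error by $q$.

**Part (b).** The inequalities $h_*<h<2/(1+\varepsilon)$ imply $p<\varepsilon/(1+\varepsilon)$, and hence $p<h_*<h<2-p$. Put
$$\alpha=\frac{1-h}q\in(-1,1),\qquad \Gamma=\varepsilon^2h^2-\big(\alpha-(1-h)\big)^2 .$$
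Expanding,
$$q\alpha^2+\frac{q\Gamma}p=(1-h)^2+\frac{q\varepsilon^2h^2}p>1,$$
where the inequality is equivalent to $h>h_*$. So $\Gamma>0$, and we can choose $Y_0$ with
$$\frac{p^2}\Gamma<Y_0^2<\frac{pq}{1-q\alpha^2}\le q .$$
Then choose $\Lambda-1>0$, $\delta\in(0,\min\{p,q\})$ and $\mu\in(0,\min\{L,1/\eta\})$ small enough that
$$\Lambda-q+\delta+\eta\mu\le\sqrt\Gamma\,Y_0,\qquad pq+q\alpha^2Y_0^2/\Lambda^2-4\delta\ge Y_0^2. \tag{7}$$

Let $f(w)=\frac12w^\top Hw$, where $H$ has eigenvalue $\mu$ on $\mathbf 1$ and $L$ on $\mathbf 1^\perp$. Start replicas 1 and 2 at $\pm x^0/2$ and the others at zero. This form is preserved, so $\|\Delta^t\|^2=\|x^t\|^2/2$.

With $B=2/(1-|\alpha|)$, call $z$ *good* if
$$|M(z)-q|\le\delta,\qquad Y(z)\ge Y_0,\qquad\|z\|_\infty\le B .$$
Let half the entries of $x^0$ be $q+Y_0$ and half be $q-Y_0$. Then $x^0$ is good.

Suppose $z=x^t/\Lambda^t$ is good. We steer $\hat x^{t+1}/\Lambda^{t+1}$ to
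$$\hat z=\mathbf 1+(\alpha/\Lambda)(z-M(z)\mathbf 1).$$
The error required in (5) is
$$e=\Lambda^t\Big[\big(\alpha-(1-h)\big)(z-M(z)\mathbf 1)+\big(\Lambda-(1-\eta\mu)M(z)\big)\mathbf 1\Big].$$
By (7), the coefficient of $\mathbf 1$ in the second term has magnitude at most $\sqrt\Gamma\,Y(z)$. The two terms are orthogonal, so $N(e)\le\varepsilon hY(x^t)\le\varepsilon\eta N(Hx^t)$, and the step is admissible. If $z$ is not good, use $P_t=I$.

We have $M(\hat z)=1$, $N(\hat z)^2\ge1+\alpha^2Y_0^2/\Lambda^2$ and $\|\hat z\|_\infty\le1+|\alpha|(B+1)\le B$. Let $z^+$ be $\hat z$ after masking. By Hoeffding's inequality, with probability at least $1-3e^{-2d\delta^2/B^4}$,
$$|M(z^+)-q|\le\delta,\qquad N(z^+)^2\ge qN(\hat z)^2-\delta .$$
On this event, (7) gives $Y(z^+)\ge Y_0$, so $z^+$ is good. While all iterates are good, $\|\Delta^t\|\ge\frac{Y_0}2\Lambda^t\|\Delta^0\|$. This proves the probability bound. The mean square grows exponentially once $(1-3e^{-cd})\Lambda^2>1$. ∎

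**Divergence of the average.** Let $m=2$ and run the construction with some $\varepsilon'<\varepsilon$ for which $h$ is still above the threshold. Write the replicas as $b_t\mathbf 1\pm x^t/2$, with $b_0=0$. Both gradients have $N\ge LY(x^t)/2$. Private preconditioners can therefore realize the errors $\pm e/2+\frac12(\varepsilon-\varepsilon')hY(x^t)\mathbf 1$. The sequence $x^t$ is unchanged, and
$$b_{t+1}=(1-\eta\mu)b_t+\tfrac12(\varepsilon-\varepsilon')hY(x^t).$$
So $f(\bar w^t)=\mu d\,b_t^2/2$ grows exponentially while the iterates are good.

### A.3 Private Preconditioners (Proposition 1)

Condition on the past and put $G=\sum_i\|\nabla f(w_i)\|^2$. As in (3), the local step changes $\sum_if(w_i)$ by at most $-\eta G/4+\frac98L\eta^2m\sigma^2$ in expectation. By (6), the error before averaging satisfies
$$\mathbb E\|\hat\Delta\|^2\le\big(\|\Delta\|+\varepsilon\eta\sqrt G\big)^2+\tfrac94\eta^2m\sigma^2\le\big(1+\tfrac p4\big)\|\Delta\|^2+\tfrac5p\varepsilon^2\eta^2G+\tfrac94\eta^2m\sigma^2 .$$

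Over the mask, replica $i$ has mean $q\hat w_i+\frac pm\sum_k\hat w_k$ and variance $pq\|\hat\Delta_i\|^2$. By smoothness and convexity, averaging raises the expected total loss by at most $\frac L2pq\|\hat\Delta\|^2$. It also multiplies the expected consensus error by $q$.

The total coefficient of $L\|\hat\Delta\|^2$ is thus $q+pq/2\le1-p/2$. Combining these bounds with $5\varepsilon^2h/p\le1/8$ gives the claim. ∎

### A.4 Sparse Writes Cannot Ensure Consensus (Theorem 2)

**Lemma 1.** *Let $0\le\alpha<1$ and $\varrho^2=p(1+\alpha)/(1-\alpha)<1$. Suppose $z^0=0$, and $z^{t+1}$ agrees with $\alpha z^t$ outside a set of at most $pd$ coordinates. Then for all $T$,*
$$\sum_{t\le T}M(|z^t|)\le\varepsilon_0\sum_{t\le T}Y(z^t),\qquad\varepsilon_0=\frac{\varrho}{\sqrt{1-\varrho^2}} .$$

*Proof.* Let $a_j^t$ be the number of steps since coordinate $j$ was last written, or $\infty$ if it never was. We use $0^0=1$ and $\alpha^\infty=0$. Between writes, $|z_j|$ is proportional to $\alpha^{a_j}$. For every $n$ we have $\sum_{k<n}\alpha^k\le(1+\alpha)\sum_{k<n}\alpha^{2k}$. Applying this to each written value gives
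$$\sum_{t\le T}\sum_j|z_j^t|\big(1-(1+\alpha)\alpha^{a_j^t}\big)\le0 .$$

At time $t$, sort the coordinates by increasing age. The one in position $n\in\{0,\dots,d-1\}$ has age at least $\lfloor n/(pd)\rfloor$. Assign it the weight $\psi_j^t=1-(1+\alpha)\alpha^{\lfloor n/(pd)\rfloor}$. This weight is at most the one in the display, so $\sum_{t\le T}M(|z^t|\psi^t)\le0$.

Each $\psi^t$ is a permutation of a fixed vector $\psi$, and
$$Y(\psi)^2+(1-M(\psi))^2=N(\psi-\mathbf 1)^2\le\frac{(1+\alpha)^2p}{1-\alpha^2}=\varrho^2 .$$
So the point $(M(\psi),Y(\psi))$ lies within distance $\varrho$ of $(1,0)$. Hence $M(\psi)>0$ and $Y(\psi)\le\varepsilon_0M(\psi)$. By Cauchy–Schwarz and $Y(|z|)\le Y(z)$,
$$M(|z^t|\psi^t)\ge M(\psi)\big(M(|z^t|)-\varepsilon_0Y(z^t)\big).$$
Sum over $t$ and divide by $M(\psi)$. ∎

**Proof of Theorem 2.** Here $N(Hx)=LY(x)$, so we may take $e=\varepsilon hY(x)\mathbf 1$ in (5). With $\alpha=1-h$,
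$$\hat x^{t+1}=\alpha x^t+h\big(M(x^t)+\varepsilon Y(x^t)\big)\mathbf 1 .$$
Let $\ell_t$ be the value that a never-written coordinate would have:
$$\ell_0=1,\qquad\ell_{t+1}=\alpha\ell_t+h\big(M(x^t)+\varepsilon Y(x^t)\big).$$
Then $z^t=x^t-\ell_t\mathbf 1$ satisfies the hypotheses of Lemma 1, and (4) says exactly that $\varepsilon_0<\varepsilon$. Since $\ell_{t+1}-\ell_t=h\big(M(z^t)+\varepsilon Y(z^t)\big)$,
$$\ell_{T+1}\ge1+h(\varepsilon-\varepsilon_0)\sum_{t\le T}Y(z^t). \tag{8}$$

Suppose $x^t$ is bounded. At each step some coordinate $j$ is not written, and for it $\ell_{t+1}-\alpha\ell_t=x_j^{t+1}-\alpha x_j^t$. So $\ell_t$ is bounded. By (8) and Lemma 1, both $\sum_tY(z^t)$ and $\sum_tM(|z^t|)$ are finite. Thus $z^t\to0$, and $\ell_t$ converges to some $\ell\ge1$.

For AsyncMesh, suppose $x^t\to\ell\mathbf 1$. Then $\hat x^t-\hat x^{t-\tau}\to0$. By (2), the value written into $x_j$ is $u_{1j}-u_{2j}$, which is an EMA of this null sequence. Almost surely, the $\lambda_t$ have infinite sum over the times when $j$ is written, so the EMA tends to zero. This contradicts $x_j^t\to\ell\ge1$. ∎

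### A.5 Diagonal Preconditioners Suffice (Theorem 3)

**Lemma 2.** *There is $\kappa\in(0,1)$ such that, for all large $d$, some orthogonal projection $\Pi$ with $\Pi\mathbf 1=0$ satisfies:*

1. *$M(|r|)\ge\kappa N(r)$ for all $r$ in its range;*
2. *$N(\Pi s)\ge\kappa N(s)$ for all $s$ with at most $\kappa d$ nonzero entries.*

*Proof.* Let $n=\lfloor d/1000\rfloor$, let $G$ be an $n\times d$ standard Gaussian matrix, and put $v=\mathbf 1/\sqrt d$. We use the following bound [18]: the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in $[\sqrt a-\sqrt b-u,\ \sqrt a+\sqrt b+u]$ with probability at least $1-2e^{-u^2/2}$.

For small $\kappa$, the following hold with probability tending to one.

- $\|G\|\le2\sqrt d$ and $\|Gv\|\le2\sqrt n$.
- $\|Gs\|\ge\frac12\sqrt n\|s\|$ for all $\kappa d$-sparse $s$. Take $u=\sqrt n/4$ and a union bound over at most $(e/\kappa)^{\kappa d}$ supports.
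- $\|G^\top z\|_1\ge0.7d$ on a $\frac1{10}$-net of the unit sphere of size at most $21^n$. By Gaussian concentration, each point fails with probability at most $e^{-0.004d}$.

The first and third items give $\|G^\top z\|_1\ge0.5d$ for all unit $z$.

Let $\Pi$ project onto the row space of $A=G(I-vv^\top)$. For unit $z$,
$$\|A^\top z\|_1\ge0.5d-2\sqrt{nd}\ge0.4d,\qquad\|A^\top z\|\le2\sqrt d,$$
which gives (1). For sparse $s$ we have $|\langle v,s\rangle|\le\sqrt\kappa\|s\|$, so
$$2\sqrt d\,\|\Pi s\|\ge\|As\|\ge\big(\tfrac12-2\sqrt\kappa\big)\sqrt n\,\|s\|,$$
which gives (2) for small $\kappa$. ∎

**Proof of Theorem 3.** Take $c=\kappa^4/64$ and $K=\lceil1/h\rceil$. Write $r^t=\Pi x^t$, $y_t=N(r^t)$ and $G_T=h\sum_{t<T}y_t$. If $s^t$ is the change made by the protocol, then
$$x^{t+1}=x^t-hr^t+\varepsilon h|r^t|+s^t. \tag{9}$$

For an interval $I=[u,u')$ of at most $K$ steps, $s_I=\sum_{t\in I}s^t$ has at most $c\varepsilon^2d$ nonzero entries. Cauchy–Schwarz, Lemma 2(2), and (9) multiplied by $\Pi$ give
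$$|M(s_I)|\le\sqrt c\,\varepsilon N(s_I)\le\frac{\kappa\varepsilon}8N(\Pi s_I)\le\frac{\kappa\varepsilon}8\Big(y_u+y_{u'}+2h\sum_{t\in I}y_t\Big).$$

Cut $[0,T)$ at the times in one residue class modulo $K$, sum over the pieces, and average over the $K$ classes. Each interior time is a cut for exactly one class. Since $1/K\le h$ and $y_0=0$,
$$\Big|\sum_{t<T}M(s^t)\Big|\le\frac{\kappa\varepsilon}8(y_T+4G_T).$$
Now take means in (9), using $M(r^t)=0$ and Lemma 2(1):
$$M(x^T)\ge1+\frac{\kappa\varepsilon}2G_T-\frac{\kappa\varepsilon}8y_T. \tag{10}$$

(a) Both $M(x^T)$ and $y_T$ are at most $N(x^T)$. So if $G_T\to\infty$, then $N(x^T)\to\infty$. Otherwise $\sum_ty_t<\infty$, and $N(s^t)\le(y_{t+1}+3y_t)/\kappa$ is summable. Then $x^t$ converges, and (10) bounds the mean of its limit.

(b) Masking and the map $I-h\Pi$ are nonexpansive, so $y_T\le N(x^T)\le1+\varepsilon G_T$. With $Z_T=1+\kappa\varepsilon G_T$, inequality (10) yields $M(x^T)\ge Z_T/3$.

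Suppose every coordinate is zeroed during the steps in $[u,T)$. Each coordinate of $x^T$ is then a sum of local increments from that interval, so $N(x^T)\le2(G_T-G_u)$. Therefore $Z_T-Z_u\ge\kappa\varepsilon Z_T/6$. The nondecreasing sequence $Z$ thus gains a factor of at least $1+c\varepsilon$ on each such interval. ∎

### A.6 Adam Amplifies Disagreement (Theorem 4)

Put $a_k=(1-\beta_1)\beta_1^k$, $b_k=(1-\beta_2)\beta_2^k$ and $\omega=1-\sum_{k\ge0}a_kb_k\in(0,1)$. Take $f(w)=\frac12\|\Pi w\|^2$, $h=\omega\eta$ and $p=c\varepsilon^2h/8$, with $\Pi$ and $c$ from Theorem 3.

**Masks.** Choose $n$ with $(1+c\varepsilon)^n\ge6Q$. Let $W=\lceil2\ln d/p\rceil$ and $T=nW$.

- A block of $W$ steps misses some coordinate with probability at most $1/d$.
- By Chernoff's bound, a block of $2\lceil1/h\rceil$ steps selects more than $c\varepsilon^2d$ coordinates with probability at most $e^{-c\varepsilon^2d/6}$. A family of $O(n\varepsilon^{-2}\ln d)$ such blocks contains every window of $\lceil1/h\rceil$ steps up to time $T$.

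Fix $d$ large, independently of $\eta$, so that none of these events occurs with probability at least $0.95$. Condition on such masks. Then $\eta T=O(1)$, and the sequence $x^t$ of Theorem 3(b) satisfies
$$M(x^t)\ge\tfrac13,\qquad N(x^t)\le(1+\varepsilon h)^t=O(1)\quad(t\le T),\qquad M(x^T)\ge2Q .$$

**Oracle.** Let $\gamma>0$ be small, and let $\chi(u)$ be $u/\gamma^2$ clipped to $[-1,1]$. With $r=\Pi w$ and fresh independent uniform signs $\xi_j$, return
$$g_j=r_j+\sigma_j(w)\xi_j,\qquad\frac1{\sigma_j(w)}=1-\varepsilon\,\chi(M(w))\,\chi(r_j).$$
Start the replicas at $\pm\gamma\mathbf 1$. Below, $O(\cdot)$ is uniform in $\gamma$ and $\eta$, while $O_\gamma(\cdot)$ may depend on $\gamma$.

Put $\varphi_j(w)=r_j/\sigma_j(w)$ and $F_\pm(w)=\Pi w\mp\varepsilon|\Pi w|$. The maps $F_\pm$ are $2$-Lipschitz, and $\varphi(w)=F_\pm(w)+O(\gamma^2)$ whenever $\pm M(w)\ge\gamma^2$. By (9), the pair $\pm\gamma x^t$ follows the steps $w\mapsto w-hF_\pm(w)$ with sparse averaging. We show that Adam tracks this pair.

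**Stopping.** Let $E^t=(w_1^t-\gamma x^t,\ w_2^t+\gamma x^t)$. Stop at $T$, or earlier if $\|E^t\|_\infty>\gamma/6$. For small $\gamma$, before stopping we have $M(w_1)\ge\gamma^2$, $M(w_2)\le-\gamma^2$ and $\varphi=O(\gamma)$. So all $|g_j|$ are bounded above and away from zero, and each Adam step has size $O(\eta)$.

An averaging step moves each replica, in $\ell_1$, by half the resulting decrease in $\|w_1-w_2\|_1$. The total variation of both trajectories, including averaging, is therefore $O(1)$.

**Adam's direction.** Fix a replica and a coordinate. Since $r$ and $\sigma_j$ are Lipschitz,
$$g^{t-k}=\sigma^t(\varphi^t+\xi^{t-k})+O_\gamma(\|w^t-w^{t-k}\|).$$
Extend the signs to negative times, and set $A_t=\sum_ka_k\xi^{t-k}$ and $B_t=\sum_kb_k\xi^{t-k}$. Let $\beta=\max\{\beta_1,\beta_2\}$. Adam's bias-corrected weights differ from $(a_k)$ and $(b_k)$ by $O(\beta^t)$ in $\ell_1$. Its update direction is thus
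$$\frac{\varphi^t+A_t}{\sqrt{1+2\varphi^tB_t+(\varphi^t)^2}}+e_t=\omega\varphi^t+\zeta_t+O(\gamma^2)+e_t,$$
where
$$\zeta_t=A_t-\varphi^t\big(A_tB_t-(1-\omega)\big),\qquad e_t=O_\gamma\Big(\beta^t+\sum_{k\le t}\beta^k\|w^t-w^{t-k}\|\Big).$$
The variation bound gives $\sum_t|e_t|=O_\gamma(1)$.

The sequences $A_t$ and $A_tB_t-(1-\omega)$ are bounded, stationary and ergodic, with mean zero. By the ergodic theorem, their partial sums up to time $T$ are uniformly $o(T)$. The sequence $\varphi^t$ is bounded and has variation $O_\gamma(1)$. Summation by parts now gives $\eta\max_I|\sum_{t\in I}\zeta_t|\to0$ in probability as $\eta\to0$, where $I$ ranges over the intervals before stopping.

**Tracking.** Averaging is an orthogonal projection. In each coordinate, it keeps the sum of the two replicas and either keeps or zeroes their difference. When the recursion for $E^t$ is unrolled, the $\zeta$ terms therefore appear only as sums over intervals. Up to and including the stopping time,
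$$\|E^t\|\le2h\sum_{u<t}\|E^u\|+O(\gamma^2)+o(1),$$
with $o(1)$ uniform in $t$ and in probability. Since $hT=O(1)$, Grönwall's inequality gives $\|E^t\|\le O(\gamma^2)+o(1)$.

Fix $\gamma$ so that the first term is at most $\gamma/12$, and then take $\eta$ small. With overall probability at least $0.9$, the process does not stop early and $\|E^T\|_\infty\le\gamma/6$. On this event,
$$M(w_1^T-w_2^T)\ge2\gamma\big(2Q-\tfrac16\big)\ge2\gamma Q,$$
so $\|\Delta^T\|\ge Q\|\Delta^0\|$. ∎
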